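# Outage of MMSE MIMO Receivers: A Uniform Law for Correlated Channels and the Antenna Cost of Linear Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many antennas a linear MMSE receiver with coding across the antennas needs to reach a given rate and outage probability. The channel is zero-mean Gaussian with arbitrary correlation, separable or not, whose covariance eigenvalues lie in a fixed interval $[1/\kappa,\kappa]$. We first find the outage curve in closed form, up to a factor of two and a shift in dB that is bounded uniformly in the SNR and the array size. This requires the ratio of transmit to receive antennas to stay below a constant less than one, and the rate to avoid thin windows around certain critical values. Without these two restrictions, we then find the least number of antennas up to a constant factor, for every rate, every SNR $\rho\ge2$ and every outage level up to $1/4$, allowing any time-invariant linear precoder. As $\rho\to\infty$, the MMSE receiver needs in the worst case $(1+o(1))\log\rho/(2\log\log\rho)$ times as many antennas as the optimal receiver. If antennas are added only at the receiver, the factor is $\rho^{1+o(1)}$.

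## I. Introduction

A linear equalizer followed by a single-antenna decoder is much cheaper than optimal MIMO decoding, and also less reliable. Moustakas, Kumar and Caire [1], [2] proposed to make up the difference with antennas instead of computation. They asked how large the two arrays must be once the rate, the block-error rate and the SNR are prescribed. They approached the question through a Gaussian approximation to the MMSE mutual information.

To answer it, one has to compare the tail probabilities of arrays of different sizes at the same SNR. A central limit theorem does not reach the tail, and a diversity order ignores factors that depend on the array size. Estimates that are uniform in all the parameters are needed.

In this paper we prove such estimates for zero-mean Gaussian channels whose covariance eigenvalues lie in $[1/\kappa,\kappa]$. Let $M$ and $N$ be the numbers of transmit and receive antennas.

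- Theorem 1 gives the outage curve up to a factor of two and a bounded shift in dB. It assumes $N-M+1\ge\delta N$ for a fixed $\delta>0$, and excludes thin windows around $M-1$ critical rates.
- Theorem 2 gives the least array size for a given target, up to a factor that depends only on $\kappa$. It covers all array shapes, rates and time-invariant precoders, for SNR $\rho\ge2$ and outage levels up to $1/4$.
- Theorem 3 gives the worst-case cost of linear processing in the same setting, as $\rho\to\infty$. Both arrays must grow by a factor $(1+o(1))\log\rho/(2\log\log\rho)$, or the receive array alone by $\rho^{1+o(1)}$.

All three results are governed by $\tau=Me^{-R/M}$, where $R$ is the rate. Roughly, $\tau$ eigenmodes have to fade before the MMSE receiver fails. Receive antennas make each fade less likely, but only transmit antennas increase $\tau$. Our results therefore support the advice of [1] to add antennas, and show that its emphasis on the receive side can be very costly.

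For a fixed uncorrelated array, the diversity-multiplexing tradeoff of the MMSE receiver was found in [2], and its fixed-rate diversity in [3], [4]. Gaussian limits for large arrays appear in [1], [2], [5]. Tails have been studied for a single SINR [6] and for the optimal receiver [7]. Antenna counts have been derived from ergodic rates [8] and from Gaussian approximations for the optimal receiver [9]. We know of no earlier two-sided estimate of the MMSE outage probability that is uniform in both the SNR and the array size, even without correlation.

We borrow the reduction to a trace by Jensen's inequality from [2], and the idea of conditioning on evenly spread eigenvectors from [2], [3]. The exponents of small eigenvalues are those of Zheng and Tse [10]. Szarek [11] obtained dimension-free bounds of this kind for square i.i.d. Gaussian matrices.

## II. System model

The channel is $y=Hx+w$, where $w\sim\mathcal{CN}(0,I)$. The matrix $H\in\mathbb C^{N\times M}$ is constant over a codeword and known only to the receiver. Its entries are zero-mean, jointly circularly symmetric Gaussian variables. Their $MN\times MN$ covariance matrix satisfies

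$$\kappa^{-1}I\preceq\Sigma\preceq\kappa I. \tag{1}$$

The Kronecker model of [1] is the case in which $\Sigma$ is a tensor product.

Until Section III-D the input is white and Gaussian, with total power $\rho$. Stream $l$ then has SINR $1/G_{ll}-1$, where $G=(I+\frac{\rho}{M}H^*H)^{-1}$. With coding across the antennas, the mutual information in nats and the outage probability at rate $R>0$ are

$$\mathcal I=-\sum_{l=1}^M\log G_{ll},\qquad P_{\rm out}=\mathbb P(\mathcal I\le R).$$

For $M\le N$ we write

$$\nu=N-M,\quad \sigma=\frac{\rho N}{M},\quad \tau=Me^{-R/M},\quad w_i=\nu+2i-1,\quad d_k=\sum_{i\le k}w_i=k(k+\nu).$$

Let $u_1\le\dots\le u_M$ be the eigenvalues of $H^*H/N$. By Jensen's inequality,

$$\mathcal I\le R\quad\Longrightarrow\quad \operatorname{tr}G=\sum_{i=1}^M\frac1{1+\sigma u_i}\ge\tau. \tag{2}$$

We say that the array has *margin* $\delta>0$ if $N-M+1\ge\delta N$. In that case

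$$\delta kN\le d_k\le kN\qquad(1\le k\le M). \tag{3}$$

Every array with $M\le(1-\delta)N$ has margin $\delta$, and a square array has margin $1/N$.

## III. Methodology

We state the outage formula in Section III-A, collect three lemmas in Section III-B, and prove the formula in Section III-C. Sections III-D and III-E count antennas. The letter $C$ denotes constants that depend only on $\kappa$ and, where they occur, on the parameters $\delta$ and $\theta$. Its value may change between lines.

### A. A closed form for the outage probability

Suppose that $k$ eigenmodes fade by a factor $t$ while the others keep a nominal SNR $s$. Call the pair $(k,t)$, with $1\le k\le M$ and $0\le t\le1$, *bad at $s$* if

$$\frac{k}{1+st}+\frac{M-k}{1+s}\ge\tau. \tag{4}$$

Let $P^*(s)$ be the largest value of $t^{d_k}$ over the bad pairs. It is nonincreasing in $s$.

To evaluate it, put

$$\tau_s=\tau-\frac{M-\tau}{s},\qquad y_s(t)=\frac{1-t}{1+st}.$$

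The map $y_s$ is a decreasing involution of $[0,1]$, and

$$\frac1{1+st}=\frac{1+s\,y_s(t)}{1+s},\qquad \tau=\frac{M+s\tau_s}{1+s}. \tag{5}$$

Thus (4) says that $k\,y_s(t)\ge\tau_s$. It follows that $P^*(s)=1$ if $\tau_s\le0$, and otherwise

$$P^*(s)=\max_{\tau_s<k\le M}t_k^{\,k(k+N-M)},\qquad t_k=y_s(\tau_s/k)=\frac{k-\tau_s}{k+s\tau_s}. \tag{6}$$

**Theorem 1.** *For $\kappa\ge1$, $\delta>0$ and $0<\theta<1/2$ there is a constant $C$ with the following property. Suppose that (1) holds, the array has margin $\delta$, and $|\tau-k|\ge\theta$ for $k=1,\dots,M-1$. Then for every $\rho>0$,*

$$\tfrac12\,P^*(C\sigma)\le P_{\rm out}\le P^*(\sigma/C).$$

Since $P_{\rm out}$ is monotone in $R$, a rate inside an excluded window is bracketed by the two ends of that window.

By (4), for $0<\epsilon<1$ the inequality $P^*(s)\le\epsilon$ is equivalent to

$$R\le-M\log\max_{1\le k\le M}\left\{\frac{k/M}{1+s\,\epsilon^{1/d_k}}+\frac{1-k/M}{1+s}\right\}. \tag{7}$$

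Under the hypotheses of the theorem, (7) with $s=\sigma/C$ is therefore sufficient for $P_{\rm out}\le\epsilon$. For $\epsilon<1/2$, (7) with $s=C\sigma$ and with $2\epsilon$ in place of $\epsilon$ is necessary.

### B. Joint statistics of the weakest eigenmodes

Let $\Pi_k$ be the projection onto the eigenvectors of $u_1,\dots,u_k$. Let $\mu_k$ be the unitarily invariant probability measure on projections of rank $k$. The first lemma shows that correlation changes the statistics of $k$ weak modes by a factor $C^{kN}$. A direct comparison of densities would only give $C^{MN}$. The proof is in the Appendix.

**Lemma 1.** *Assume (1) and margin $\delta$. There are $C,C_0\ge1$, depending only on $\kappa$ and $\delta$, such that $\mathbb P(u_M\le C_0)\ge1/2$ and the following hold for $1\le k\le M$.*

*(a) On $\{u_k\le1\}$, the density of $(u_1,\dots,u_k)$ is at most $C^{kN}\prod_{i\le k}u_i^{w_i-1}$.*

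*(b) For $0<t\le1$ and every Borel set $\mathcal A$,*

$$\mathbb P(u_k\le t,\ u_M\le C_0,\ \Pi_k\in\mathcal A)\ge C^{-kN}t^{d_k}\mu_k(\mathcal A).$$

Integrating (a) and using (3), we obtain $C_1=C_1(\kappa,\delta)\ge1$ such that

$$\mathbb P(u_k\le t)\le(C_1t)^{d_k}\qquad(t>0). \tag{8}$$

To reverse (2), the weak modes must be spread evenly over the streams. The next lemma bounds the probability of this.

**Lemma 2.** *For $0<\eta\le1$,*

$$\mu_k\{\Pi:\ \Pi_{ll}\ge(1-\eta)k/M\text{ for all }l\}\ge\eta^{M-1}.$$

*Proof.* We use the known log-concavity of the law of the diagonal (cf. [12]). Conjugate a Hermitian matrix with distinct eigenvalues by a Haar unitary. The eigenvalues of its leading principal submatrices are then uniformly distributed on the convex polytope of interlacing arrays [13]. The diagonal is a linear function of this array, so its law is log-concave.

Weak limits of log-concave laws are log-concave, and such a law has a log-concave density on the affine hull of its support [14]. Hence the diagonal of $\Pi$ has a log-concave density $f$ on an affine space of dimension at most $M-1$.

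The density is invariant under permutations of the coordinates. The average of the permutations of any point $x$ in the support is $c=(k/M,\dots,k/M)$. Therefore $f(c)\ge f(x)$, and so $f((1-\eta)c+\eta x)\ge f(x)$. The image of the support under $x\mapsto(1-\eta)c+\eta x$ thus has probability at least $\eta^{M-1}$. Since $x_l\ge0$, this image lies in the required set. ∎

The third lemma shows that every spectrum satisfying the trace condition is controlled by one of the two-level spectra in (4). Put $\theta'=\theta/8$, and call $s$ *regular* if $|\tau_s-k|\ge\theta'$ for $k=1,\dots,M-1$.

**Lemma 3.** *Let $s$ be regular, with $\tau_s>0$. Suppose that $j\le M$, $0<z_1\le\dots\le z_j<1$ and $\sum_{i\le j}y_s(z_i)\ge\tau_s$. Then some integer $k\in(\tau_s,j]$ satisfies*

$$\sum_{i\le k}\log^+(z_i/t_k)\le\bigl(4+\log(1/\theta')\bigr)j.$$

*Proof.* Write $y_i=y_s(z_i)$ and $Y_i=y_1+\dots+y_i$. The $y_i$ are nonincreasing and lie in $(0,1)$, so $j>Y_j\ge\tau_s$. Let $k$ be the least integer greater than $\tau_s$ such that

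$$\tau_s-Y_k\le k-\tau_s. \tag{9}$$

The integer $j$ qualifies, so $k\le j$. Since $y_s$ is an involution,

$$\frac{z_i}{t_k}=a_ib_i,\qquad a_i=\frac{k(1-y_i)}{k-\tau_s},\qquad b_i=\frac{1+s\tau_s/k}{1+sy_i}.$$

By (9), $\sum_{i\le k}\log^+a_i\le\sum_{i\le k}a_i\le2k$.

Since $y_1\ge\tau_s/j$, we have $b_1\le j$. For $2\le i\le k$ we use $b_i\le1/y_i$ together with

$$jy_i\ge Y_j-Y_{i-1}\ge\tau_s-Y_{i-1}\ge|\tau_s-(i-1)|.$$

The last step follows from $Y_{i-1}\le i-1$ if $i-1\le\tau_s$, and from the minimality of $k$ otherwise.

Arrange the $k-1$ distances $|\tau_s-(i-1)|$ in increasing order. The $l$-th is at least $\max\{\theta',(l-1)/2\}\ge\theta'l$. Hence

$$\prod_{i\le k}\max(1,b_i)\le\frac{j\cdot j^{k-1}}{(\theta')^{k-1}(k-1)!}\le e^{2j}(\theta')^{-j}.$$

Taking logarithms and adding the bound for the $a_i$ proves the lemma. ∎

### C. Proof of the outage formula

Every interval $[s_0,2s_0]$ contains a regular $s$. Indeed, $\tau_s$ sweeps out $[\tau-b,\tau-b/2]$, where $b=(M-\tau)/s_0$. If $b\le\theta/2$, every such $s$ is regular. Otherwise the swept interval is longer than $2\theta'$, so the disjoint open $\theta'$-neighborhoods of the integers cannot cover it.

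*Upper bound.* Let $A\ge1$ be a large constant, and choose a regular $s\in[\sigma/(2A),\sigma/A]$. It suffices to show that $P_{\rm out}\le P^*(s)$, and we may assume $\tau_s>0$.

Put $z_i=Au_i$, so that $\sigma u_i\ge sz_i$. Let $j$ be the number of $z_i$ below $1$. By (2) and (5), outage implies that $j\ge1$ and that, almost surely, $(z_1,\dots,z_j)$ belongs to the set $\Omega_j$ of points satisfying the hypotheses of Lemma 3. By Lemma 1(a),

$$P_{\rm out}\le\sum_{j=1}^MC^{jN}A^{-d_j}\int_{\Omega_j}\prod_{i\le j}z_i^{w_i-1}\,dz.$$

By Lemma 3, $\Omega_j$ is covered by the boxes

$$\{z_i\le e^{n_i}t_k\text{ for }i\le k,\quad z_i\le1\text{ for }k<i\le j\},$$

where $\tau_s<k\le j$ and the $n_i$ are nonnegative integers with sum at most $Cj$. There are at most $j2^{(C+1)j}$ such boxes. Since $1\le w_i\le2N$, the integral over each is at most $e^{2CjN}t_k^{d_k}\le e^{2CjN}P^*(s)$. Using (3),

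$$P_{\rm out}\le P^*(s)\sum_{j\ge1}(CA^{-\delta})^{jN}.$$

The sum is at most $1$ when $A$ is large enough.

*Lower bound.* Choose a regular $s\in[C_0\sigma,2C_0\sigma]$. If $\tau_s\le0$, the event $u_M\le C_0$ gives $G_{ll}\ge1/(1+s)\ge\tau/M$ for all $l$. Then $P_{\rm out}\ge1/2$, and we are done.

Suppose that $\tau_s>0$. Fix $k\in(\tau_s,M]$ and put $\eta=(k-\tau_s)/(2k)$. A direct calculation gives

$$\frac{\tau_s/k}{y_s(t_k/2)}=1-\frac{1-\tau_s/k}{2-t_k}\le1-\eta. \tag{10}$$

Consider the event that $u_k\le t_k/2$, that $u_M\le C_0$, and that $(\Pi_k)_{ll}\ge(1-\eta)k/M$ for all $l$. On this event, (5) gives

$$G\succeq\frac{I+s\,y_s(t_k/2)\,\Pi_k}{1+s}.$$

By (10), $G_{ll}\ge(1+s\tau_s/M)/(1+s)=\tau/M$ for every $l$, so the channel is in outage.

If $k=M$, the condition on $\Pi_k$ always holds. If $k<M$, regularity gives $\eta\ge\theta'/(2k)$, so by Lemma 2 the condition has $\mu_k$-measure at least $C^{-kN}$. Lemma 1(b) and (3) now give a constant $A\ge1$ such that

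$$P_{\rm out}\ge C^{-kN}(t_k/2)^{d_k}\ge(t_k/A)^{d_k}\qquad(\tau_s<k\le M). \tag{11}$$

Finally, let $(k,t)$ be bad at $As$, with $t>0$. Then $At<1$, since otherwise (4) would give $M/(1+s)\ge\tau$, that is, $\tau_s\le0$. Hence $(k,At)$ is bad at $s$, which means that $k>\tau_s$ and $At\le t_k$. By (11), $P_{\rm out}\ge P^*(As)\ge P^*(2AC_0\sigma)$. This proves Theorem 1. ∎

### D. The number of antennas

For every $(M,N)$, fix a channel satisfying (1), with a common $\kappa$. The transmitter may now use any deterministic, time-invariant precoder $F$ with $M$ rows, any number of columns (streams), and $\|F\|_F^2\le\rho$. With $S=I+F^*H^*HF$, the MMSE and optimal receivers have mutual informations

$$-\sum_l\log(S^{-1})_{ll}\qquad\text{and}\qquad\log\det S.$$

An array *meets the target* $(R,\epsilon)$ if some precoder gives outage probability at most $\epsilon$ at rate $R$. Let $n_{\rm mmse}$ and $n_{\rm opt}$ be the least values of $\max(M,N)$ that meet the target with the respective receivers. Hadamard's inequality gives $n_{\rm mmse}\ge n_{\rm opt}$.

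**Theorem 2.** *Let $\rho\ge2$, $R>0$ and $0<\epsilon\le1/4$. Put $L=\log(1/\epsilon)$ and $\ell=L/\log\rho$. Then, up to factors depending only on $\kappa$,*

$$n_{\rm opt}\asymp n_0:=1+\frac{R}{\log\rho}+\sqrt{\frac{L}{\log(\rho+\rho L/R^2)}},$$

$$n_{\rm mmse}\asymp n_0+\min\left\{\ell,\ \frac{R}{\log(2+R^2/\ell)}\right\}.$$

*Both orders are attained with $N=2M$ and white input.*

We need one achievability bound and two converses. All three hold without excluded rate windows.

*Achievability.* Take white input and margin $\delta$, and let $k=\lfloor\tau/2\rfloor+1$. By (2), outage implies $\tau\le k-1+(M-k+1)/(1+\sigma u_k)$. Hence

$$\sigma u_k\le\frac{M-\tau}{\tau-k+1}\le2(e^{R/M}-1).$$

By (8) and (3),

$$P_{\rm out}\le\left(\frac{2C_1(e^{R/M}-1)}{\sigma}\right)^{d_k},\qquad d_k\ge\delta N\max\{1,\tau/2\}. \tag{12}$$

*Converse for the optimal receiver.* For a deterministic matrix $Y$ of rank at most $k$,

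$$\mathbb P(\|HY\|_F^2\le x)\ge\frac12\min\left\{1,\frac{x}{2\kappa N\|Y\|_F^2}\right\}^{kN}. \tag{13}$$

At $x=2\kappa N\|Y\|_F^2$ this is Markov's inequality. Moreover, $HY$ is a centered Gaussian vector of complex dimension at most $kN$. Multiplying the squared radius of a centered ball by $a\le1$ therefore multiplies its probability by at least $a^{kN}$, which gives (13).

Let $n=n_{\rm opt}$ and $g=e^{R/n}-1$. By concavity, $\log\det S\le n\log(1+\|HF\|_F^2/n)$. Applying (13) with $Y=F$ and $x=ng$ gives $\epsilon\ge\frac12\min\{1,g/(2\kappa\rho)\}^{n^2}$. Since $\epsilon<1/2$,

$$g<2\kappa\rho,\qquad\epsilon\ge\left(\frac{g}{4\kappa\rho}\right)^{n^2}. \tag{14}$$

*Converse for the MMSE receiver.*

**Lemma 4.** *Let $0<\eta\le1$, let $m$ be a positive integer, and let $R\ge4m/\eta$. If an array with $M\le m$ meets $(R,\epsilon)$ with the MMSE receiver, then*

$$\log\frac1{2\epsilon}\le\left(1+4e^{2/\eta}\,m\,e^{-R/((1+\eta)m)}\right)N\log^+\frac{2\kappa\rho N}{m}.$$

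*Proof.* Let $Q$ be the projection onto $(\ker F)^\perp$. Then $S^{-1}\succeq I-Q$ and $\sum_lQ_{ll}\le m$. A stream with $Q_{ll}\le1/(1+\eta)$ has rate at most $-\log(1-Q_{ll})\le2Q_{ll}/\eta$. Such streams together contribute at most $2m/\eta$.

At most $K=\lfloor(1+\eta)m\rfloor$ other streams remain. Delete the first group, which can only raise the remaining SINRs. Then pad the precoder with zero columns until it has exactly $K$ columns. From now on $F$ and $S$ refer to this precoder. The original system is in outage whenever the new one has rate at most $R'=R-2m/\eta$.

Put $k=\lceil2Ke^{-R'/K}\rceil$. Since $m\le K\le2m\le R'$, we have $k\le K$, and $k$ is at most the bracket in the lemma. Let $V$ consist of the $k$ columns $v$ of the unitary $K\times K$ Fourier matrix for which $\|Fv\|$ is smallest. Then $\|FV\|_F^2\le\rho k/K$, and $\Pi=VV^*$ has constant diagonal $k/K$.

By Cauchy–Schwarz, $(k/K)^2\le(S^{-1})_{ll}(\Pi S\Pi)_{ll}$. Therefore

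$$\frac1K\sum_{l=1}^K\frac1{(S^{-1})_{ll}}\le\frac{K}{k^2}\left(k+\|HFV\|_F^2\right).$$

If $\|HFV\|_F^2\le k$, the right side is at most $2K/k\le e^{R'/K}$. The rate is then at most $R'$ by Jensen's inequality. By (13), this event has probability at least $\frac12\min\{1,m/(2\kappa\rho N)\}^{kN}$. ∎

*Proof of Theorem 2. Lower bounds.* Let $n=n_{\rm opt}$. Since $g\ge R/n$, (14) gives

$$R\le n\log(1+2\kappa\rho),\qquad L\le n^2\log(4\kappa\rho n/R).$$

Either $n\ge\sqrt L$, or $n/R\le1+L/R^2$. In both cases it follows that $n_0\le Cn$.

Now let $n=n_{\rm mmse}$. If $R<4n$, the second term of the minimum is at most $Cn$. Otherwise Lemma 4, with $\eta=1$ and $m=n$, gives $\ell\le C(n+n^2e^{-R/(2n)})$. Hence either $\ell\le2Cn$ or $e^{R/(2n)}\le2CR^2/\ell$. In both cases the minimum is at most a constant multiple of $n$.

*Upper bounds.* Take white input, $M=n$, $N=2n$ and $\delta=1/2$. Suppose that $n\ge An_0$ for a large constant $A$. Put

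$$x=\frac Rn,\qquad b=\frac{C_1(e^{2x}-1)}{\rho},\qquad\Lambda=\log(\rho+\rho L/R^2).$$

Since $x\le(\log\rho)/A$, for large $A$ we have

$$b^2(\rho+\rho/x)\le4C_1^2\,x(1+x)e^{4x}/\rho\le1.$$

Since $n^2\ge L/\Lambda$, we also have $(\rho+\rho/x)^2\ge\rho(1+n^2/R^2)\ge e^\Lambda/\max(1,\Lambda)\ge e^{\Lambda/2}$. Consequently

$$\log(1/b)\ge\tfrac12\log\rho,\qquad n^2\log(1/b)\ge n^2\Lambda/8\ge A^2L/8. \tag{15}$$

For the optimal receiver, outage implies $\frac n2\log(1+2\rho u_k)\le R$ with $k=\lceil n/2\rceil$. By (8) and (15), this has probability at most $b^{n^2/2}\le\epsilon$.

For the MMSE receiver, (12) gives

$$\log(1/P_{\rm out})\ge\max\{n,\tfrac12n^2e^{-x}\}\log(1/b).$$

By (15), this is at least $L$ if $n\ge A\ell$ or if $x\le1$. In the remaining case $x>1$ and $n\ge AR/\log(2+R^2/\ell)$. Then $R^2/\ell\ge e^{Ax}-2\ge4x^2e^x$, so $n^2e^{-x}\ge4\ell$. Again (15) gives at least $L$. ∎

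### E. The worst-case cost of linear processing

Let $n_{\rm rx}$ be the least $N$ for which an array with $M\le n_{\rm opt}$ meets the target with the MMSE receiver. This is the array size needed when antennas are added only at the receiver.

**Theorem 3.** *Fix $\kappa$, and take suprema over all $R>0$ and $0<\epsilon\le1/4$. As $\rho\to\infty$,*

$$\sup\frac{n_{\rm mmse}}{n_{\rm opt}}=(1+o(1))\frac{\log\rho}{2\log\log\rho},\qquad\sup\frac{n_{\rm rx}}{n_{\rm opt}}=\rho^{1+o(1)}.$$

*The upper bounds hold even if the MMSE link uses white input.*

*Proof.* Write $\psi=\log\rho/(2\log\log\rho)$ and fix $0<\eta<1/5$.

*Upper bounds.* Let $n=n_{\rm opt}$, and let $g$ be as in (14). Take

$$c=\lceil(1+\eta)\psi\rceil,\qquad M=cn,\qquad N=\lceil(1+\eta)M\rceil.$$

This array has margin $\eta/2$. Since $e^{R/M}-1\le g/c$ and $\sigma\ge\rho$, the base in (12) is at most $g/(4\kappa\rho)<1$ for large $\rho$. By (14), the exponent in (12) is at least

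$$\frac\eta4\,c^2(1+2\kappa\rho)^{-1/c}\,n^2=(\log\rho)^{2-2/(1+\eta)+o(1)}\,n^2.$$

This exceeds $n^2$ for large $\rho$, uniformly in the target. By (14), the array meets the target.

For $n_{\rm rx}$, take $M=n$ and $N=\lceil4(1+2\kappa\rho)\rceil n$, with margin $1/2$. The base in (12) is again at most $g/(4\kappa\rho)$ for large $\rho$. The exponent is at least $N\tau/4\ge n^2$, so this array also meets the target.

*Lower bounds.* Consider the target

$$n=\lceil\rho\rceil,\qquad R=(1-3\eta)n\log\rho,\qquad\epsilon=\rho^{-\eta^3n^2/2}.$$

Use the optimal receiver with white input, $N=n$ and $M=\lceil(1-\eta)n\rceil$. This array has margin $\eta$. Let $k=\lceil\eta n\rceil$. If $u_k>\rho^{-\eta}$, the mutual information exceeds $(1-2\eta)(1-\eta)n\log\rho\ge R$. By (8), the outage probability is at most $(C_1\rho^{-\eta})^{k^2}\le\epsilon$ for large $\rho$. Thus $n_{\rm opt}\le n$.

For this target, the left side of Lemma 4 has order $n^2\log\rho$. Suppose that $n_{\rm mmse}\le cn$, where now $c=\frac{1-4\eta}{1+\eta}\psi$. Apply the lemma with $m=\lfloor cn\rfloor$. For large $\rho$ we have $R\ge4m/\eta$, and

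$$e^{-R/((1+\eta)m)}\le(\log\rho)^{-2(1-3\eta)/(1-4\eta)}=o(c^{-2}).$$

The right side of the lemma is then $(cn+o(n^2))\,O(\log\rho)=o(n^2\log\rho)$, a contradiction.

Suppose next that $n_{\rm rx}\le n\rho^{1-5\eta}$, and apply the lemma with $m=n$. Its right side is at most

$$\bigl(1+O(n\rho^{-1+4\eta})\bigr)\,n\rho^{1-5\eta}\,O(\log\rho)=o(n^2\log\rho),$$

which is again a contradiction. Letting $\eta\to0$ completes the proof. ∎

### F. Comparisons

Formula (6) contains the known high-SNR laws for a fixed array with $M\le N$.

- If $R=r\log\rho$ with $0<r<M$, every $t_k$ has order $\rho^{-(1-r/M)}$ and $k=1$ dominates. This gives the tradeoff $(N-M+1)(1-r/M)$ of [2].
- If $R$ is fixed and $\tau$ is not an integer, then $t_k\sim(k-\tau)/(s\tau)$ and $k=\lceil\tau\rceil$ dominates. This gives the diversity $\lceil\tau\rceil(\lceil\tau\rceil+N-M)$ of [3], [4].

In both cases Theorem 1 determines $P_{\rm out}$ up to a bounded factor, for every nonsingular covariance.

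Now let $M\to\infty$ with $R/M$ and $M/N<1$ fixed, and then let $s$ grow. For $k=(1+x)\tau_s$ we have $t_k=x/(1+x+s)$. The maximum in (6) occurs at $x$ of order $1/\log s$, and

$$-\log P^*(s)=\tau(\tau+N-M)\bigl(\log s+\log\log s+O(1)\bigr).$$

For uncorrelated channels, a Gaussian tail with the mean and variance of [1] would give an exponent of order $M^2\log^2\rho$. That extrapolation therefore becomes increasingly optimistic as the SNR grows.

The constant in Theorem 1 must depend on the margin. For uncorrelated channels with $M=N\to\infty$, the SINRs converge to $(\sqrt{1+4\rho}-1)/2$ [2]. For large fixed $\rho$ and $e^{R/M}\approx\rho^{3/4}$, the outage probability then tends to one, while $P^*(\rho/C)$ tends to zero.

## IV. Conclusions

For well-conditioned, zero-mean Gaussian channels, we have answered the design question of [1] up to constant factors and found the worst-case antenna cost of linear processing at high SNR. When both arrays may grow, this cost rises only as $\log\rho/(2\log\log\rho)$. When only the receive array may grow, it is almost linear in $\rho$. The reason is that transmit antennas lower the rate per stream, which increases the number of eigenmodes that must fade.

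The constants produced by our proofs are large and have not been optimized. The formulas are therefore scaling laws, and they do not replace numerical evaluation for a particular small array. The extremal targets in Theorem 3 have large arrays and very small outage levels. We make no claim about singular covariances, or about precoding across time, which can increase the diversity of linear receivers [15].

## Appendix

We prove Lemma 1.

*Step 1: extreme singular values.* Let $Z$ be a centered $(m+\nu)\times m$ Gaussian matrix, with $1\le m\le M$, whose covariance satisfies (1). We show by a standard net argument (cf. [16]) that there are constants $0<c_0\le1\le C_0$, depending only on $\kappa$ and $\delta$, with

$$\mathbb P(c_0I\preceq Z^*Z/N\preceq C_0I)\ge\tfrac12. \tag{16}$$

For a unit vector $v$, the covariance of $Zv$ has its spectrum in $[1/\kappa,\kappa]$. Hence

$$\mathbb P(\|Zv\|^2\ge xN)\le2^Ne^{-xN/(2\kappa)},\qquad\mathbb P(\|Zv\|^2\le xN)\le e^N(\kappa x)^{m+\nu}.$$

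For $\eta\le1$, the unit sphere of $\mathbb C^m$ has an $\eta$-net with at most $4m(3/\eta)^{2m-1}$ points. The first bound, with $\eta=1/2$, gives $\|Z\|^2\le C_0N$ with probability at least $3/4$.

Suppose that this event holds and that $\|Zv\|^2\le\eta^2C_0N$ for some unit $v$. Then some point $v'$ of an $\eta$-net has $\|Zv'\|^2\le4\eta^2C_0N$. By the second bound, the probability that such a point exists is at most $C^N\eta^{2\nu+1}\le(C\eta^\delta)^N$. This is below $1/4$ for small $\eta$, which proves (16). Taking $Z=H$ gives $\mathbb P(u_M\le C_0)\ge1/2$.

*Step 2: splitting off $k$ modes.* Let $\phi$ be the density of $H$, and put $m=M-k$ and $p=k(M+N-k)$. We can realize $H$ as

$$H=U\begin{pmatrix}\operatorname{diag}(\sqrt{Nu_1},\dots,\sqrt{Nu_k})&0\\0&B\end{pmatrix}V^*,$$

where $U$ and $V$ are unitary and $B$ is $(m+\nu)\times m$. With respect to the Haar probability measures and Lebesgue measure on $0<u_1<\dots<u_k$ and on $B$, the tuple $(U,V,u,B)$ has density

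$$a\,\pi^p\,\phi(H)\,D(u,B)\,\Delta(u)^2\prod_{i\le k}u_i^\nu. \tag{17}$$

Here $\Delta$ is the Vandermonde determinant, and

$$a=\frac{N^p}{\prod_{i\le k}(M-i)!\,(N-i)!},\qquad D(u,B)=\mathbf 1\{B^*B/N\succ u_kI\}\prod_{i\le k}\det(B^*B/N-u_iI)^2.$$

If $m=0$, then $B$ is empty and $D=1$.

To verify (17), first let $\Sigma=I$. The ordered eigenvalues of $H^*H$ then have the Wishart density [17]

$$\frac{\Delta(\lambda)^2\prod_{i\le M}\lambda_i^\nu e^{-\lambda_i}}{\prod_{i\le M}(M-i)!\,(N-i)!}.$$

Factor out the Wishart density of an $(m+\nu)\times m$ matrix in the last $m$ variables, and put $\lambda_i=Nu_i$. Unitary invariance gives (17). For general $\Sigma$, multiply by the likelihood ratio of the two laws of $H$.

Now fix $U$, $V$ and $u$, with $u_k\le1$. The function $Z\mapsto\phi(UZV^*)$ is a Gaussian density whose covariance satisfies (1). Factor it into the marginal density of the $p\le2kN$ entries outside the block $B$ and the conditional density of $B$.

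The entries outside the block have squared norm at most $kN$. So $\pi^p$ times their marginal density lies between $\kappa^{-p}e^{-\kappa kN}$ and $\kappa^p$. Under the conditional law, $B=B_0+Z$, where $\|B_0\|_F^2\le\kappa^4kN$ and $Z$ is as in Step 1.

Since $N^je^{-N}\le j!\le N^j$ for $0\le j\le N$, we also have $1\le a\le C^{kN}$. Up to a factor between $C^{-kN}$ and $C^{kN}$, the density of $(U,V,u)$ is therefore

$$\mathbb E\bigl[D(u,B_0+Z)\bigr]\,\Delta(u)^2\prod_{i\le k}u_i^\nu. \tag{18}$$

*Step 3: proof of (a).* For $m\ge1$, the arithmetic–geometric mean inequality and $(N/m)^m\le e^N$ give

$$D\le\det(B^*B/N)^{2k}\le e^{2kN}\bigl(\|B\|_F^2/N^2\bigr)^q,\qquad q=2km\le N^2.$$

Also $\|B\|_F^2\le2\kappa^4N^2+2\kappa\Gamma$, where $\Gamma$ is a unit-scale gamma variable of shape at most $N^2$. Since $\mathbb E\,\Gamma^q\le(N^2+q)^q$, we obtain $\mathbb E\,D\le C^{kN}$. Finally $\Delta(u)^2\le\prod_iu_i^{2(i-1)}$, so (18) gives (a).

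*Step 4: proof of (b).* Let $\mathcal K$ be the set of matrices described in (16). It is invariant under $B\mapsto-B$. Averaging the shifted Gaussian density over this symmetry gives

$$\mathbb P(B_0+Z\in\mathcal K)\ge e^{-\kappa\|B_0\|_F^2}\,\mathbb P(Z\in\mathcal K)\ge C^{-kN}.$$

If $B\in\mathcal K$ and $u_k\le c_0/2$, then $u_M\le C_0$ and $D\ge(c_0/2)^{2km}$. The expectation in (18), restricted to $\{u_M\le C_0\}$, is thus at least $C^{-kN}$. This is also true when $m=0$.

The bound is uniform in $U$ and $V$, and $\Pi_k$ is the projection onto the first $k$ columns of $V$. Integrating over $\{\Pi_k\in\mathcal A\}$ therefore contributes the factor $\mu_k(\mathcal A)$.

It remains to integrate over $u_k\le x$, where $x=c_0t/2$. By the Andréief identity and Cauchy's determinant,

$$\int_{0<u_1<\dots<u_k<x}\Delta(u)^2\prod_iu_i^\nu\,du=x^{d_k}\prod_{i\le k}\frac1{w_i}\binom{w_i-1}{i-1}^{-2}\ge(x/8)^{d_k}.$$

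Since $d_k\le kN$, this proves (b). ∎
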